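\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Cuts}{\widehat{\R}}
\newcommand{\Val}{\mathit{Val}}
\newcommand{\Win}{\mathit{Win}}
\newcommand{\Lo}{\underline{V}}
\newcommand{\Up}{\overline{V}}
\newcommand{\eps}{\varepsilon}
\newcommand{\para}[1]{\medskip\noindent\textbf{#1.}}

\title{Approximating the Value of Solvency Games\\ with Monotone Semi-Algebraic Interest}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
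\maketitle

\begin{abstract}
In a solvency game an investor tries to keep a single account out of bankruptcy forever. Br\'azdil et al.\ added a fixed interest rate to this model and asked whether the optimal probability of staying solvent, which can be a discontinuous function of the initial wealth, can be approximated. We study turn-based stochastic games with finitely many states, actions and outcomes, in which each outcome changes the wealth by an arbitrary non-decreasing semi-algebraic function. This covers interest that is random, chosen by the players, tiered or negative. It also covers one-counter games and threshold objectives for discounted reward.

We show that for every such game and every $\eps>0$ one can compute a step function that is within $\eps$ of the value at all initial wealths simultaneously, together with a finite-memory $\eps$-optimal strategy for the investor. No assumption on drift, contraction or continuity is needed. The algorithm searches for a certificate in a proof system that we show to be complete; we prove that it terminates but give no complexity bound. If monotonicity is dropped, or if a second account is added, no approximation with error below $1/2$ is computable.
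\end{abstract}

\section{Introduction}

Stochastic games describe decisions made in an environment that is partly random and partly hostile. In every step one of two players selects an action, and the action determines a probability distribution on what happens next. Markov decision processes (MDPs) are the case of a single player. In financial models the players also influence a real number, the \emph{wealth}, and a risk-averse investor wants to know how likely it is that the wealth can be kept above a bankruptcy level forever.

In the solvency games of Berger et al.~\cite{BKSV} the wealth evolves by $x\mapsto x+F$, where the gain $F$ is random and depends on the action. Br\'azdil, Chen, Forejt, Novotn\'y and Simaitis~\cite{BCFNS} introduced interest and studied MDPs with the dynamics $x\mapsto\varrho x+F$ for a fixed factor $\varrho>1$. They approximated the least wealth at which a given probability of solvency can be achieved. They left open the approximation of the \emph{value} $\Val(s,x)$, the optimal probability of solvency from state $s$ with wealth $x$. The obstacle is that $\Val(s,\cdot)$ has jumps, so an arbitrarily small rounding of the wealth can change it substantially.

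A fixed interest rate is itself a strong idealisation. Rates move with the market, risky assets can lose a fraction of their value, debts cost more than savings earn, and taxes and fees depend on the balance. Once some steps expand the wealth and others contract it, the distant future is no longer negligible, and the reduction to discounted reward used in~\cite{BCFNS} is lost. The translation invariance used for additive models is lost as well. What survives is \emph{monotonicity}: having more money before a step never means having less after it. We show that for semi-algebraic dynamics this property alone makes the value computable.

\para{Contribution}
We introduce \emph{monotone solvency games}. These are turn-based stochastic games with finitely many states, actions and outcomes, rational probabilities, and one real-valued account. Each outcome applies a non-decreasing, possibly discontinuous, semi-algebraic function to the account.
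\begin{itemize}
\item We give an algorithm that computes, for such a game and $\eps>0$, step functions $\varphi\le\Val\le\psi\le\varphi+\eps$ on the whole real line, and a finite-memory strategy that guarantees $\varphi$ (Theorem~\ref{thm:main}). The wealth is not perturbed, so the bounds hold at the jumps too. They also approximate the limit of the value as the wealth tends to infinity.
\item As a special case we obtain the approximation asked for in~\cite{BCFNS}, even against an adversary. Equivalently, the optimal probability that the discounted reward of a turn-based stochastic game meets a threshold can be approximated, for all thresholds at once (Corollary~\ref{cor:main}).
\item We show that the value cannot be approximated if the updates need not be monotone, or if there are two accounts (Theorem~\ref{thm:lower}).
\end{itemize}
The algorithm is an exhaustive search for a certificate, and we give no bound on its running time. The substance of the result is that a finite, checkable certificate always exists.

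The proof has two parts. The \emph{qualitative} part concerns the game near a single limiting wealth, finite or infinite. We prove that one of the players always has a Lyapunov function of a simple form there (Theorem~\ref{thm:alt}), including all critical cases with vanishing drift. The \emph{quantitative} part is a compactness argument. If the best certifiable lower and upper bounds differed, monotonicity would localise the largest gap at finitely many limiting wealths, and the qualitative part would then improve one of the bounds.

Section~\ref{sec:prelim} defines the model. Sections~\ref{sec:qual} and~\ref{sec:quant} contain the qualitative and the quantitative part. Calculations with asymptotic expansions are collected in the appendix.

\para{Related work}
The closest approximation results concern two special dynamics. For additive updates, Br\'azdil, Bro\v{z}ek, Etessami and Ku\v{c}era~\cite{BBEK} approximate the value of one-counter MDPs in exponential time, and that of one-counter games in nondeterministic exponential time. Exactly optimal strategies can be aperiodic even with one state~\cite{GLMOW}. For a fixed interest rate, the algorithms of~\cite{BCFNS,RRS} allow an error in the wealth or in the threshold. Bertrand et al.~\cite{BGRRV} recently removed this error for Markov chains, and name other stochastic systems as future work. For games, Asadi et al.~\cite{AHKKM} characterise the value by a Bellman operator. Our theorem extends the computability of the value from these two dynamics to all monotone semi-algebraic ones. It does not improve the complexity bounds known for them.

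Ruin under random returns is a classical subject of insurance mathematics, where the emphasis is on asymptotics for large wealth~\cite{Paulsen,Collamore}. Tkachev and Abate~\cite{TA} compute ruin probabilities of uncontrolled processes with the help of a bound on their tail. Supermartingale proof rules are known to be complete for very general probabilistic systems~\cite{TOUH,MS,AGIR}. The certificates in those completeness results cannot in general be checked effectively, so they do not yield approximation algorithms.

We use several earlier ideas. The induction that splits the actions of one state is that of Gimbert and Zielonka~\cite{GZ}. The comparison of drift with variance goes back to Lamperti~\cite{Lamperti}; see~\cite{GW,LW} for walks modulated by a finite chain, and~\cite{BBEK} for state-dependent corrections of the drift. Our rule (Stay), and the idea of examining the points where two bounds are furthest apart, come from algorithms for finite games~\cite{CdAH,KKKW}. The new ingredients are the alternative for arbitrary semi-algebraic updates, and the reduction of the infinite game to this alternative.

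\section{Preliminaries}\label{sec:prelim}

Logarithms are natural. A set or function is \emph{semi-algebraic} if it is first-order definable in $(\R,+,\cdot,<)$, possibly with real parameters. Inputs to algorithms are given by formulas without parameters. We use the following classical facts (see~\cite{BPR}).
\begin{itemize}
\item The first-order theory of $(\R,+,\cdot,<)$ is decidable. A parameter-free formula that is satisfied by some real tuple is satisfied by a tuple of real algebraic numbers.
\item For large $z$, a semi-algebraic function of $z$ is the sum of a convergent \emph{Puiseux series} $\sum_{i\ge i_0}c_iz^{-i/n}$, which may be differentiated term by term.
\end{itemize}

\begin{definition}[Monotone solvency game]
A \emph{monotone solvency game} has a finite set $S$ of \emph{states}, each owned by the \emph{investor} or by the \emph{adversary}. Each state $s$ has its own finite non-empty set $A(s)$ of \emph{actions}. An action $a$ is a finite set of \emph{outcomes}. An outcome $e\in a$ has a rational probability $p_e>0$, a target $t_e\in S$, and a non-decreasing semi-algebraic \emph{update} $f_e:\R\to\R$. We require $\sum_{e\in a}p_e=1$.
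\end{definition}

We write $e:s\to t$ if $e$ is an outcome of an action of $s$ and $t_e=t$. In a \emph{configuration} $(s,x)\in S\times\R$ the owner of $s$ selects $a\in A(s)$, an outcome $e\in a$ is drawn with probability $p_e$, and the play moves to $(t_e,f_e(x))$. Strategies may use randomisation and the whole history.

\para{Objectives}
Let $\Win$ be the set of plays on which the wealth is never negative. The \emph{value} and the \emph{minimum wealth} are
\[
\Val(s,x)=\sup_\sigma\inf_\tau\mathbb{P}^{\sigma,\tau}_{(s,x)}(\Win),
\qquad
W(s,p)=\inf\{x\mid\Val(s,x)\ge p\},
\]
where $\sigma$ and $\tau$ range over the strategies of the investor and of the adversary, and $\inf\emptyset=\infty$. For $\varphi:S\times\R\to[0,1]$ and an action $a$ we put
\[
\varphi(a,x)=\sum_{e\in a}p_e\,\varphi(t_e,f_e(x)).
\]
The Bellman operator $\B$ is defined by $(\B\varphi)(s,x)=0$ for $x<0$. For $x\ge0$, the number $(\B\varphi)(s,x)$ is $\max_{a\in A(s)}\varphi(a,x)$ at the investor's states and $\min_{a\in A(s)}\varphi(a,x)$ at the adversary's states.

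\begin{lemma}\label{lem:bellman}
The function $\Val$ is non-decreasing in $x$ and satisfies $\Val=\B\Val$. The supremum and the infimum in its definition may be exchanged.
\end{lemma}
\begin{proof}
The functions $\B^n1$ are non-decreasing in $x$, and they decrease pointwise to a fixed point $V$ of $\B$. By backward induction, the adversary can ensure that the first $n$ wealths are all non-negative with probability at most $\B^n1$. Conversely, let the investor always maximise $V(a,x)$. Then $V$, evaluated along the play and stopped at the first negative wealth, is a $[0,1]$-valued submartingale that vanishes upon stopping. So the investor wins with probability at least $V$.
\end{proof}

\begin{example}\label{ex:running}
Take one state and one action with two equally likely updates, $x\mapsto2x-1$ and $x\mapsto1-(1-x)/k$. Every wealth $x\ge1$ is safe. For $x<1$ the gap $1-x$ is doubled or divided by $k$, and bankruptcy occurs when it exceeds $1$. For $k=2$ the logarithm of the gap is a symmetric random walk, so the value is $0$ for all $x<1$. For $k=3$ the walk drifts downwards, and the value tends to $1$ as $x\uparrow1$.

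The obvious bounds do not separate these cases near $1$. Each upper bound $\B^n1$ equals $1$ on a left neighbourhood of $1$. The probability of reaching a safe wealth, which is a lower bound, equals $0$ for all $x<1$.
\end{example}

\para{Relationship with solvency MDPs and discounted games}
In~\cite{BCFNS} the updates are $x\mapsto\varrho x+F$ with rational $\varrho>1$ and $F$, and the objective is $\liminf_n x_n>-\infty$. Put $D=\max|F|/(\varrho-1)$. Then $x_{n+1}+D\le\varrho(x_n+D)$, so the objective holds iff $x_n\ge-D$ for all $n$. Shifting the wealth by $D$ gives a monotone solvency game. The same argument works with several rates, provided that all factors applied to debts exceed $1$.

For a single rate, a play satisfies this objective iff its discounted reward $\sum_{i\ge1}\varrho^{-i}F_i$ is at least $-x_0$~\cite[Section~2]{BCFNS}. Hence threshold objectives in discounted games are a special case of our model. One-counter games correspond to the updates $x\mapsto x+F$.

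\section{Qualitative Case}\label{sec:qual}

Example~\ref{ex:running} shows that we must find out whether the investor can keep the wealth close to a limit $\omega$, approached from below. The substitution $z=1/(\omega-x)$ moves a finite limit to infinity. So in this section all functions are germs at $+\infty$, and all inequalities between them are meant for sufficiently large $z$.

Let $\G$ be the set of semi-algebraic germs that tend to $+\infty$. It is a group under composition. Each $u\in\G$ satisfies $u\sim cz^{\deg u}$ for some $c>0$ and a positive rational $\deg u$. A \emph{germ game} is defined like a monotone solvency game, except that its updates are elements of $\G$.

We measure the wealth on a different scale in each state. Let $\Gamma=\{b>0\mid b^n\in\Q\text{ for some integer }n\ge1\}$. A \emph{scale} is a germ $U=u^b$ (a pointwise power) with $u\in\G$ and $b\in\Gamma$, and $\deg U=b\deg u$. For $f\in\G$, the germ $U\circ f$ is a scale of degree $\deg U\cdot\deg f$. A scale of rational degree belongs to $\G$. Any two scales are comparable: either their degrees differ, or they are $b$-th powers of elements of $\G$ for the same $b$.

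Let $(p_e)$ be a finite distribution with positive entries. A family of scales $(U_e)$ is \emph{favourable} relative to a scale $U$ if at least one of the following holds:
\begin{gather}
\textstyle\sum_e p_e\log\deg U_e>\log\deg U,\label{eq:deg}\\
\textstyle\sum_e p_e\,U_e^{-\kappa}\le U^{-\kappa}\quad\text{for some }\kappa>0.\label{eq:pow}
\end{gather}
Otherwise the family is \emph{adverse}. By Jensen's inequality, \eqref{eq:pow} persists when $\kappa$ is decreased. The status of a family does not change if all the scales are raised to a common power, or composed on the right with a common element of $\G$. The next lemma is proved in Appendix~\ref{app:fav}.

\begin{lemma}\label{lem:fav}
\begin{enumerate}
\item A favourable family stays favourable if the scales $U_e$ are increased.
\item If $\deg U_e\ne\deg U$ for some $e$, then the family is favourable iff \eqref{eq:deg} holds.
\item Suppose $\deg U_e=\deg U$ for all $e$. Put $\theta_e=\log(U_e/U)$, $d=\sum_ep_e\theta_e$ and $q=\sum_ep_e\theta_e^2$. The family is favourable iff $d\ge cq$ for some constant $c>0$.
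\item Suppose that $U$ and all $U_e$ have the same rational degree, and let $w\in\G$ have degree~$1$. Composing all of them with $w$ on the left does not change the status of the family.
\end{enumerate}
\end{lemma}

\begin{definition}[Gauge]
A \emph{gauge} on a non-empty set $C\subseteq S$ of a germ game assigns a scale $U_s$ to every $s\in C$. An action $a$ of a state $s\in C$, all of whose targets lie in $C$, is \emph{favourable} or \emph{adverse} according to the status of $(U_{t_e}\circ f_e)_{e\in a}$ relative to $U_s$. Other actions are neither.
\begin{itemize}
\item The gauge is \emph{safe} if every investor's state in $C$ has a favourable action and all actions of the adversary's states in $C$ are favourable.
\item The gauge is \emph{ruinous} if $C=S$, all actions of the investor are adverse, and every adversary's state has an adverse action.
\end{itemize}
\end{definition}

We shall see in Section~\ref{sec:cert} that a safe gauge lets the investor keep a very large $z$ large with high probability, while a ruinous gauge lets the adversary bring $z$ down to a fixed level.

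\begin{theorem}\label{thm:alt}
Every germ game has a safe gauge or a ruinous gauge.
\end{theorem}

The proof reduces the theorem to the following special case, which is proved in Appendix~\ref{app:chain}.

\begin{proposition}\label{prop:chain}
Every germ game with exactly one action in each state has a safe gauge or a ruinous gauge.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:alt}]
We first show that a gauge on $C$ can be \emph{normalised} at any $s_0\in C$, so that $U_{s_0}(z)=z$, without changing the status of any action. Raise all scales to the power $1/\deg U_{s_0}$. Now $U_{s_0}$ has degree $1$ and has a compositional inverse $w\in\G$. Replace $U_s$ by $w\circ U_s$ whenever $\deg U_s$ is rational, and keep the other scales. No degree changes in this second step, so by Lemma~\ref{lem:fav}(2) we only need to consider actions with $\deg U_{t_e}\cdot\deg f_e=\deg U_s$ for all outcomes $e$. For such an action the degrees involved are either all irrational, and nothing changes, or all rational, and Lemma~\ref{lem:fav}(4) applies.

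We now use induction on the number of actions. By Proposition~\ref{prop:chain} we may assume that some state $s_0$ has at least two actions. Split $A(s_0)$ into two non-empty parts, and let $G_1,G_2$ be the resulting smaller games.

Suppose that $s_0$ belongs to the investor. A safe gauge of either $G_i$ is safe in the whole game. If there is none, we have ruinous gauges $U^1,U^2$ of $G_1,G_2$. Normalise both at $s_0$ and put $U_s=\min(U^1_s,U^2_s)$. If $U_s=U^i_s$, then by Lemma~\ref{lem:fav}(1) every action of $s$ that is adverse for $U^i$ is adverse for $U$. At $s_0$ this applies to both values of $i$. Hence $U$ is ruinous.

Suppose that $s_0$ belongs to the adversary. A ruinous gauge of either $G_i$ is ruinous in the whole game. If there is none, we have safe gauges $U^i$ on sets $C_i$. If $s_0\notin C_i$ for some $i$, then $U^i$ is safe in the whole game. Otherwise normalise both at $s_0$, and for $s\in C_1\cup C_2$ let $U_s$ be the largest of those $U^i_s$ that are defined. If $U_s=U^i_s$, then every action of $s$ that is favourable for $U^i$ is favourable for $U$. At $s_0$ this again applies to both values of $i$. Hence $U$ is safe.
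\end{proof}

\section{Quantitative Case}\label{sec:quant}

By a \emph{step function} we mean a function $S\times\R\to[0,1]\cap\Q$ that takes finitely many values and is non-decreasing in the wealth. Our main result is the following.

\begin{theorem}\label{thm:main}
There is an algorithm that, given a monotone solvency game and a rational $\eps>0$, computes:
\begin{enumerate}
\item step functions $\varphi,\psi$ with real algebraic breakpoints such that $\varphi\le\Val\le\psi\le\varphi+\eps$ on all of $S\times\R$;
\item a deterministic finite-memory strategy of the investor that wins from every $(s,x)$ with probability at least $\varphi(s,x)$ against every adversary. The strategy inspects the wealth only by comparing it with finitely many real algebraic numbers.
\end{enumerate}
\end{theorem}

Before proving the theorem we record some consequences.

\begin{corollary}\label{cor:main}
Given a rational $\eps>0$, the following can be computed.
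\begin{enumerate}
\item For a monotone solvency game and a state $s$, the limit $\lim_{x\to\infty}\Val(s,x)$ up to error $\eps$.
\item For a monotone solvency game, a state $s$ and a rational $p\in(0,1]$, an algebraic or infinite $x^*$ with $W(s,p)\le x^*\le W(s,p+\eps)$.
\item For a solvency MDP with interest in the sense of~\cite{BCFNS}, the function $\Val(s,\cdot)$ up to uniform error $\eps$.
\item For a finite turn-based stochastic game with rational probabilities, rewards and discount factor, the value of the objective ``the discounted reward is at least $t$'', up to error $\eps$ for all $t\in\R$ simultaneously. The same holds for ``greater than $t$''.
\end{enumerate}
\end{corollary}
\begin{proof}
For (1) take the largest value of $\varphi(s,\cdot)$. For (2) take $x^*=\inf\{x\mid\varphi(s,x)\ge p\}$. Item (3) and the first part of (4) follow from the translation in Section~\ref{sec:prelim}. For a strict threshold, negate the rewards, complement the objective and exchange the players, which Lemma~\ref{lem:bellman} allows.
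\end{proof}

\subsection{Certificates}\label{sec:cert}

Fix a monotone solvency game. We give rules for deriving lower and upper bounds on its value. Two of them use the following quantitative counterpart of a gauge.

\begin{definition}[Zone]
A \emph{zone} consists of a non-empty set $C\subseteq S$, a rational $\kappa\in(0,1]$, positive integers $R\le N$ with $R^\kappa\ge16$, and for each $s\in C$ a number $b_s\in\Gamma$ with $b_s\ge1$ and a continuous, strictly increasing semi-algebraic function $\zeta_s:[R,\infty)\to[0,\infty)$. We say that $(s,\zeta_s(z))$ has \emph{height} $z$, and we put $\omega_s=\sup\zeta_s\in(0,\infty]$.

An action of $s\in C$ is \emph{internal} if each of its outcomes $e:s\to t$ has $t\in C$ and satisfies $f_e\circ\zeta_s=\zeta_t\circ h_e$ on $[N,\infty)$, for a continuous semi-algebraic $h_e:[N,\infty)\to[R,\infty)$.
\end{definition}

For an internal action of $s$ put $r_e=b_{t_e}/b_s$. We consider four conditions on a height $z\ge N$. In them, the $\beta_e$ are positive rationals and $M$ is a positive integer, all independent of $z$.
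\begin{description}
\item[(R1)] $h_e(z)\ge z^{\beta_e}$ for all $e$, and $\sum_ep_e(r_e\beta_e)^{-\kappa}\le1$.
\item[(R2)] All $r_e$ equal $1$, and $\sum_ep_eh_e(z)^{-\kappa}\le z^{-\kappa}$.
\item[(F1)] $h_e(z)\le Mz^{\beta_e}$ for all $e$, $\prod_e(r_e\beta_e)^{p_e}\le1$, and $r_e\beta_e\ne1$ for some $e$.
\item[(F2)] All $r_e$ equal $1$, the ratios $y_e=h_e(z)/z$ lie in $[1/M,M]$, and
\[\textstyle\prod_ey_e^{p_e}<1+z^{-\kappa}\sum_ep_e(y_e-1)^2.\]
\end{description}
These conditions are semi-algebraic. Their purpose is to control two potentials that are not:
\[
\Phi(s,z)=(b_s\log z)^{-\kappa},\qquad\Psi(s,z)=\log\log(b_s\log z).
\]
Both are positive for $z\ge R$. As $z\to\infty$, the first decreases to $0$ and the second increases to $\infty$. The following lemma is proved in Appendix~\ref{app:pot}.

\begin{lemma}\label{lem:pot}
\begin{enumerate}
\item Each of (R1), (R2) implies $\sum_ep_e\Phi(t_e,h_e(z))\le\Phi(s,z)$.
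\item From $\kappa$, $M$ and the numbers $p_e,\beta_e,b_s,b_{t_e}$ one can compute an integer $N_0$ such that, for $z\ge N_0$, each of (F1), (F2) implies $\sum_ep_e\Psi(t_e,h_e(z))<\Psi(s,z)$.
\end{enumerate}
\end{lemma}

An internal action is \emph{rising} if one of (R1), (R2) holds for all $z\ge N$. It is \emph{falling} if one of (F1), (F2) holds for all $z\ge N$, and $N\ge N_0$.

\begin{definition}[Certified bounds]
The \emph{certified lower bounds} and \emph{certified upper bounds} are the step functions obtained by finitely many applications of the rules below. Here $\varphi$ is a certified lower bound, $\psi$ is a certified upper bound, and $\lambda,\eta\in[0,1]$ are rational.
\begin{description}
\item[(Start)] The constant $0$ is a lower bound and the constant $1$ is an upper bound.
\item[(Join)] The maximum of two lower bounds is a lower bound. The minimum of two upper bounds is an upper bound.
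\item[(Step)] $\B\varphi$ is a lower bound and $\B\psi$ is an upper bound.
\item[(Stay)] Let $Y_s\subseteq[0,\infty)$, for $s\in S$, be upward closed sets. Call $a\in A(s)$ \emph{staying} if $f_e(Y_s)\subseteq Y_{t_e}$ for all $e\in a$. Suppose that every investor's state with $Y_s\neq\emptyset$ has a staying action, and that every action $a$ of an adversary's state $s$ is staying or satisfies $\varphi(a,x)\ge\lambda$ for all $x\in Y_s$. Then the function equal to $\lambda$ for $x\in Y_s$, and to $0$ elsewhere, is a lower bound.
\item[(Escape)] Take a zone in which every investor's state has a rising action, and every action $a$ of an adversary's state $s\in C$ is rising or satisfies $\varphi(a,\zeta_s(N))\ge\lambda$. Let $m\ge1$ be an integer with $(\max_sb_s/m)^\kappa\le\eta$. Then the function equal to $\lambda(1-\eta)$ for $s\in C$ and $x\ge\zeta_s(N^m)$, and to $0$ elsewhere, is a lower bound.
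\item[(Return)] Take a zone in which every adversary's state has a falling action, and every action $a$ of an investor's state $s\in C$ is falling or satisfies $\psi(a,x)\le\lambda$ for all $x<\omega_s$. Suppose also that $\psi(s,\zeta_s(N))\le\lambda$ for all $s\in C$. Then the function equal to $\lambda$ for $s\in C$ and $x<\omega_s$, and to $1$ elsewhere, is an upper bound.
\end{description}
\end{definition}

\begin{proposition}[Soundness]\label{prop:sound}
For every certified lower bound $\varphi$ the investor has a deterministic strategy that wins from each $(s,x)$ with probability at least $\varphi(s,x)$. Every certified upper bound is at least $\Val$.
\end{proposition}
\begin{proof}
We use induction on the derivation, starting with lower bounds. For (Join), the investor follows the strategy of the bound that is larger in the current configuration. For (Step), she maximises $\varphi(a,x)$ if it is her turn, and from the next configuration on she follows the strategy for $\varphi$. For (Stay), she plays a fixed staying action in each of her states. If the adversary ever plays an action that is not staying, she switches to the strategy for $\varphi$ and wins with conditional probability at least $\lambda$. If he never does, the wealth remains in the sets $Y_s$ and she wins.

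For (Escape), she does the same with rising actions. Give the configurations $(s,x)$ with $s\in C$ and $x\ge\omega_s$ the height $\infty$ and the potential $\Phi=0$. For a rising action each $h_e$ tends to infinity, so by monotonicity of $f_e$ infinite height is preserved. Stop the play when the height drops below $N$ or the adversary selects an action that is not rising. By Lemma~\ref{lem:pot}(1), $\Phi$ is a non-negative supermartingale up to this time. Initially $\Phi\le(m\log N)^{-\kappa}$, and at heights below $N$ we have $\Phi\ge(\max_sb_s\cdot\log N)^{-\kappa}$. Hence the play stops by a drop with probability at most $\eta$. Otherwise it either never stops and is winning, or it stops at an action after which the investor wins with probability at least $\lambda$.

For upper bounds, only (Return) is not immediate from Lemma~\ref{lem:bellman}. By monotonicity it suffices to show $\Val\le\lambda$ on the set $Z$ of configurations $(s,\zeta_s(z))$ with $s\in C$ and $z\ge R$. Suppose that this fails. Then for a small $\delta>0$ the function $J=\Val-\delta\Psi$ has a supremum $J^*>\lambda$ on $Z$. At heights up to $N$ we have $J\le\Val\le\psi\le\lambda$, and $J\to-\infty$ as the height grows. So all points with $J>\lambda$ have heights in a compact interval $[N,N']$. By Lemma~\ref{lem:pot}(2) and continuity, on this interval every falling action decreases the expectation of $\Psi$ by at least some $\gamma>0$.

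Choose $(s,x)\in Z$ with $J(s,x)>\max(\lambda,J^*-\delta\gamma)$. Some falling action $a\in A(s)$ satisfies $\Val(a,x)\ge\Val(s,x)$. At an adversary's state any falling action does. At an investor's state an optimal action is falling, because the other actions have $\Val(a,x)\le\psi(a,x)\le\lambda<\Val(s,x)$. All outcomes of $a$ lead into $Z$, and the expectation of $J$ after $a$ is at least $J(s,x)+\delta\gamma>J^*$. This is a contradiction.
\end{proof}

\subsection{Approximation Algorithm}

The core of Theorem~\ref{thm:main} is that these rules suffice.

\begin{proposition}[Completeness]\label{prop:complete}
For every $\eps>0$ there are a certified lower bound $\varphi$ and a certified upper bound $\psi$ with $\psi\le\varphi+\eps$ on $S\times\R$.
\end{proposition}

To prove it, we enlarge the real line so that step functions become continuous. The set $\Cuts$ of \emph{cuts} consists of the reals $x$, the symbols $x^-$ for $x\in\R\cup\{\infty\}$, and the symbols $x^+$ for $x\in\R\cup\{-\infty\}$. It is ordered by $x^-<x<x^+<y^-$ for $x<y$. Every subset has a supremum and an infimum, so $\Cuts$ is compact in the order topology. We extend step functions to cuts by one-sided limits. The extensions are continuous, because the sets $\{\xi\ge x\}=\{\xi>x^-\}$ and $\{\xi\ge x^+\}=\{\xi>x\}$ are both closed and open.

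An update $f$ extends to the cuts $\xi\ge0$ as follows. Let $c=\lim_{y\uparrow x}f(y)$. We put $f(x^-)=c$ if $f$ is constant on a left neighbourhood of $x$, and $f(x^-)=c^-$ otherwise. The definition of $f(x^+)$ is symmetric. The extension is non-decreasing. For a step function $\varphi$, the formulas defining $\varphi(a,\xi)$ and $(\B\varphi)(s,\xi)$ remain valid at all cuts $\xi\ge0$.

Cuts give rise to germ games. Let $H\subseteq S$ and $\omega_s\in(0,\infty]$ for $s\in H$. Select at least one action in each state of $H$, in such a way that every outcome $e:s\to t$ of a selected action satisfies
\begin{equation}\label{eq:cut}
t\in H\quad\text{and}\quad f_e(\omega_s^-)=\omega_t^-.
\end{equation}
Put $\chi_s(z)=z$ if $\omega_s=\infty$, and $\chi_s(z)=\omega_s-1/z$ otherwise. The germs $\chi_t^{-1}\circ f_e\circ\chi_s$ belong to $\G$, so the selected actions form a germ game on $H$. The next lemma is proved in Appendix~\ref{app:zone}.

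\begin{lemma}\label{lem:zone}
For every gauge of this germ game on a set $C$ there is a zone on $C$ with $\sup\zeta_s=\omega_s$ such that, for all sufficiently large choices of $N$, every favourable action is rising and every adverse action is falling.
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:complete}]
On $S\times\Cuts$, let $\Lo$ be the pointwise supremum of all certified lower bounds and $\Up$ the pointwise infimum of all certified upper bounds. By soundness, $\Lo\le\Up$. It suffices to prove that $\Lo=\Up$. Indeed, the open sets $\{\psi-\varphi<\eps\}$ then cover the compact space $S\times\Cuts$, and (Join) turns a finite subcover into a single pair.

The function $\Lo$ is lower semicontinuous and $\Up$ is upper semicontinuous. Both vanish at negative cuts, because $\B1$ does. By (Join) the two families of bounds are directed, so their limits commute with finite maxima, minima and averages. Hence (Step) gives
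\begin{equation}\label{eq:fix}
\Lo\ge\B\Lo\quad\text{and}\quad\Up\le\B\Up\qquad\text{at all cuts }\xi\ge0.
\end{equation}

\emph{Step 1: the points of largest gap.}
By semicontinuity, $\Up-\Lo$ attains its maximum $\Delta$ on a compact set. Assume that $\Delta>0$, and let $v$ be the minimum of $\Lo$ on this set. Put
\[
K=\{(s,\xi)\mid\Lo(s,\xi)\le v\text{ and }\Up(s,\xi)\ge v+\Delta\}.
\]
This set is closed and non-empty. On it, $\xi\ge0$, $\Lo=v$ and $\Up=v+\Delta$. Let $H$ be the set of states that occur in $K$, and for $s\in H$ let $k_s$ be the least cut with $(s,k_s)\in K$. Since $\Lo$ is non-decreasing, the minimality of $k_s$ gives
\begin{equation}\label{eq:below}
\Up(s,\xi)<v+\Delta\qquad\text{for all }\xi<k_s.
\end{equation}

Call an action $a$ of $s\in H$ \emph{critical} if $\Lo(a,k_s)\le v$ and $\Up(a,k_s)\ge v+\Delta$. By \eqref{eq:fix}, at an investor's state all actions satisfy the first inequality and some action satisfies the second. At an adversary's state all actions satisfy the second and some action satisfies the first. This proves the first three of the following facts.
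\begin{enumerate}
\item[(a)] Every $s\in H$ has a critical action.
\item[(b)] Non-critical actions of the investor satisfy $\Up(a,k_s)<v+\Delta$.
\item[(c)] Non-critical actions of the adversary satisfy $\Lo(a,k_s)>v$.
\item[(d)] Every outcome $e:s\to t$ of a critical action satisfies $(t,f_e(k_s))\in K$.
\end{enumerate}
For (d), the average of $\Up-\Lo$ over the successors is at least $\Delta$, so the gap equals $\Delta$ at each of them. By the choice of $v$, each has $\Lo\ge v$. As the average of $\Lo$ is at most $v$, each has $\Lo=v$.

By (c), (Join) and $v<1$, we can fix a certified lower bound $\varphi$ and a rational $\lambda\in(v,1]$ such that $\varphi(a,k_s)\ge\lambda$ for all non-critical actions of the adversary in $H$.

\emph{Step 2: the set $K$ consists of finitely many left cuts.}
Put $Y_s=\{x\in\R\mid x\ge k_s\}$ for $s\in H$, and $Y_s=\emptyset$ otherwise. Critical actions are staying, since by (d) we have $f_e(x)\ge f_e(k_s)\ge k_t$ for $x\in Y_s$. The other actions of the adversary satisfy $\varphi(a,x)\ge\lambda$ on $Y_s$. So (Stay) certifies the lower bound that equals $\lambda$ on the sets $Y_s$.

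If $k_s$ were of the form $x$ or $x^+$, this bound would equal $\lambda>v$ at $(s,k_s)$, which is impossible. Hence $k_s=\omega_s^-$ for some $\omega_s\in(0,\infty]$. The same bound equals $\lambda$ at every cut above $\omega_s^-$. Therefore $K=\{(s,\omega_s^-)\mid s\in H\}$.

\emph{Step 3: improving one of the bounds.}
By (a), (d) and Step~2, the critical actions satisfy \eqref{eq:cut} and form a germ game on $H$. By Theorem~\ref{thm:alt} it has a safe or a ruinous gauge. Take the corresponding zone from Lemma~\ref{lem:zone}.

Suppose that the gauge is safe, on a set $C$. Each function $\varphi(a,\cdot)$ is constant on a left neighbourhood of $\omega_s$. So for large $N$ the non-critical actions of the adversary satisfy $\varphi(a,\zeta_s(N))\ge\lambda$, and (Escape) applies. It gives $\Lo(s,\omega_s^-)\ge\lambda(1-\eta)$ for $s\in C$ and every rational $\eta\in(0,1]$. For small $\eta$ this exceeds $v$, a contradiction.

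Suppose that the gauge is ruinous, and fix a sufficiently large $N$. By (b), \eqref{eq:below} and (Join), there are a certified upper bound $\psi$ and a rational $\lambda'<v+\Delta$ such that $\psi(a,\omega_s^-)\le\lambda'$ for all non-critical actions of the investor, and $\psi(s,\zeta_s(N))\le\lambda'$ for all $s\in H$. Now (Return) gives $\Up(s,\omega_s^-)\le\lambda'<v+\Delta$, again a contradiction. Hence $\Delta=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take derivations of two bounds as in Proposition~\ref{prop:complete}. They consist of discrete data and of formulas, with finitely many real parameters, that define the sets $Y_s$ and the functions $\zeta_s,h_e$. The discrete data are the order of the rules, the sets $C$, the roles of the actions, and the constants $\lambda,\eta,\kappa,b_s,\beta_e,m,M,R,N$. The requirements $N\ge N_0$ involve only the discrete data and are decidable. All other side conditions, and the inequality $\psi\le\varphi+\eps$, are first-order properties of the parameters. So the parameters can be chosen real algebraic.

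The algorithm enumerates all pairs of candidate derivations with real algebraic parameters. For each pair it decides whether the derivations are valid and whether $\psi\le\varphi+\eps$, and it returns the first pair that passes. We have just seen that it terminates, and its output is correct by Proposition~\ref{prop:sound}. The strategy is the one constructed in the proof of that proposition. Its memory is a position in the derivation of $\varphi$. It needs the wealth only to evaluate finitely many step functions, whose breakpoints are algebraic and computable.
\end{proof}

\subsection{Lower Bounds}

Neither monotonicity nor the restriction to one account can be dropped. The proof uses a standard encoding of counters, of the kind familiar from weighted timed games~\cite{BBM}.

\begin{theorem}\label{thm:lower}
In each of the following variants it is undecidable whether the value of a given rational configuration is $0$ or $1$, even for games without randomness:
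\begin{enumerate}
\item there is one account, and the updates are piecewise affine but need not be monotone;
\item there are two accounts that must both stay non-negative, and each is updated separately by increasing affine functions.
\end{enumerate}
\end{theorem}
\begin{proof}
Given a two-counter machine, we first build a game with increasing affine updates in which the investor must keep $x$ in $[0,1]$. Counter values $i,j$ are stored as $x=2^{-i}3^{-j}$, and an increment divides $x$ by $2$ or $3$. The halting instruction is a loop with update $x\mapsto x-1$.

At a test-and-decrement instruction for $i$, the investor announces ``zero'' or ``positive''. In the second case $x$ is doubled. The adversary then either lets the simulation continue according to the announcement, or challenges it. After a challenge the investor may repeatedly multiply $x$ by $3$, and also by $2$ if she announced ``positive''. She may leave at any time, with update $x\mapsto x-1$, to a sink where $x$ no longer changes. Multiplying forever takes $x$ above $1$, and leaving is safe only at $x=1$. So she wins a challenge iff her announcement was true. The counter $j$ is treated symmetrically. The value at the initial instruction with $x=1$ is therefore $0$ if the machine halts and $1$ otherwise.

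For (1), redefine each update to be $-1$ wherever its value exceeds $1$. For (2), keep $y=1-x$ in the second account. The update $x\mapsto\alpha x+\beta$ is then accompanied by $y\mapsto\alpha y+1-\alpha-\beta$.
\end{proof}

\section{Conclusions}

We have shown that the value of a finite turn-based stochastic game with one account can be approximated, uniformly in the initial wealth, whenever the updates are non-decreasing and semi-algebraic. The discontinuities of the value do not prevent a finite discretisation of the wealth: suitable breakpoints exist and can be computed.

The compactness argument gives no bound on the size of a certificate, and the complexity of the problem is left open even for affine updates. It would also be interesting to allow a continuum of actions, such as the choice of a portfolio. Our proof of Theorem~\ref{thm:alt} is an induction on the number of actions and does not cover that case.

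\newpage
\appendix
\begin{center}{\LARGE\bf Technical Appendix}\end{center}

\section{Proofs for Section~\ref{sec:qual}}

\subsection{Proof of Lemma~\ref{lem:fav}}\label{app:fav}

(1) Both \eqref{eq:deg} and \eqref{eq:pow} are preserved when the $U_e$ increase.

(2) If \eqref{eq:pow} holds, then $p_eU_e^{-\kappa}\le U^{-\kappa}$, so $\deg U_e\ge\deg U$ for every $e$. One of these inequalities is strict, so \eqref{eq:deg} holds as well.

(3) Here \eqref{eq:deg} fails, and \eqref{eq:pow} says that $\sum_ep_e\exp(-\kappa\theta_e)\le1$. We may assume $\kappa\le1$. The functions $|\theta_e|$ are bounded by a constant $T$, so Taylor's theorem gives
\[
1-\kappa d+\tfrac12\exp(-T)\,\kappa^2q\;\le\;\sum_ep_e\exp(-\kappa\theta_e)\;\le\;1-\kappa d+\tfrac12\exp(T)\,\kappa^2q.
\]
Thus \eqref{eq:pow} implies $d\ge\frac12\exp(-T)\kappa q$. Conversely, $d\ge cq$ implies \eqref{eq:pow} for small $\kappa$.

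(4) Again only \eqref{eq:pow} is relevant. Suppose that it holds, and take $\kappa$ rational. The function $g(y)=w(y^{-1/\kappa})^{-\kappa/2}$ is semi-algebraic, and $g(y)\sim c\sqrt y$ as $y\downarrow0$ for some $c>0$. Termwise differentiation shows that $g$ is increasing and concave near $0$. Hence
\[
\sum_ep_e(w\circ U_e)^{-\kappa/2}=\sum_ep_e\,g(U_e^{-\kappa})\le g(U^{-\kappa})=(w\circ U)^{-\kappa/2}.
\]
The converse follows by using the inverse of $w$.\qed

\subsection{Proof of Proposition~\ref{prop:chain}}\label{app:chain}

The states now form a finite Markov chain. We first assume that it is irreducible, with stationary distribution $\pi$. For a function $c$ on outcomes, write $E_s[c]=\sum_ep_ec_e$, where $e$ ranges over the outcomes at $s$, and put $\bar c=\sum_s\pi_sE_s[c]$. For $g\in\R^S$ and $e:s\to t$ put $(\partial g)_e=g_t-g_s$. If $P$ is the transition matrix, the range of $P-I$ is the orthogonal complement of $\pi$. This gives the following standard fact.
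\begin{itemize}
\item[$(*)$] If $\sum_s\pi_sm_s=\bar c$, then there is $g$ with $E_s[c+\partial g]=m_s$ for all $s$. It is obtained from the vector $(m_s-E_s[c])_s$ by a fixed linear map with rational coefficients.
\end{itemize}
We are also free to \emph{change coordinates}, that is, to choose $v_s\in\G$ and replace the update of each $e:s\to t$ by $v_t\circ f_e\circ v_s^{-1}$. A gauge $(U_s)$ of the new game yields the gauge $(U_s\circ v_s)$ of the old one, and every action keeps its status.

\emph{Step 1: degrees.}
Let $c_e=\log\deg f_e$. Since $\log\Gamma$ is a vector space over $\Q$, fact $(*)$ provides $g_s=\log b_s$ with $b_s\in\Gamma$ and $E_s[c+\partial g]=\bar c$ for all $s$. For the gauge $U_s=z^{b_s}$ and $e:s\to t$ we have
\[
\log\deg(U_t\circ f_e)-\log\deg U_s=(c+\partial g)_e.
\]
By Lemma~\ref{lem:fav}(2), this gauge is safe if $\bar c>0$ and ruinous if $\bar c<0$.

Suppose that $\bar c=0$, and let $S_0$ be the set of states that have an outcome with $(c+\partial g)_e\ne0$. Their actions are adverse, and they remain so when the scales are multiplied by positive constants. Assume first that $S_0\ne\emptyset$. For $e:s\to t$ put $c'_e=\lim_{z\to\infty}\log\big((U_t\circ f_e)/U_s\big)$ if $s\notin S_0$, and $c'_e=0$ otherwise. By $(*)$ there is $g'$ with $E_s[c'+\partial g']=-1$ for all $s\notin S_0$, because the numbers $m_s$ for $s\in S_0$ can absorb the balance. In the gauge $\exp(g'_s)U_s$, the quantity $d$ of Lemma~\ref{lem:fav}(3) tends to $-1$ at every $s\notin S_0$. So this gauge is ruinous.

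If $S_0=\emptyset$, then $b_t\deg f_e=b_s$ for all $e:s\to t$. After dividing by one of them, all $b_s$ are rational. Changing coordinates by $v_s=z^{b_s}$, we may assume from now on that every update has degree~$1$.

\emph{Step 2: the leading term.}
Choose a set of outcomes that forms a spanning tree. Changing coordinates along the tree by germs of degree $1$, we make all its updates the identity. If all other updates are then the identity too, the gauge $U_s=z$ is safe.

Otherwise consider $\theta_e=\log(f_e(z)/z)$. These are convergent Puiseux series without positive exponents, and they do not all vanish. Let $z^{-\gamma}$, with $\gamma\ge0$, be the largest power that occurs in any of them, and now let $c_e$ denote its coefficient in $\theta_e$. The function $c$ vanishes on the spanning tree but not everywhere, so $c+\partial g$ is not identically zero for any $g$. Changing coordinates by $v_s=\exp(g_s)z$ if $\gamma=0$, and by $v_s=z(1+g_sz^{-\gamma})$ if $\gamma>0$, replaces $c$ by $c+\partial g$. By $(*)$ we may therefore assume, for some rational $\delta>0$, that
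\[
\theta_e=c_ez^{-\gamma}+O(z^{-\gamma-\delta}),\qquad E_s[c]=\bar c\ \text{ for all }s,\qquad c\not\equiv0.
\]
If $\bar c\ne0$, then $E_s[\theta]\sim\bar cz^{-\gamma}$ and $E_s[\theta^2]=O(z^{-2\gamma})$. By Lemma~\ref{lem:fav}(3), the gauge $U_s=z$ is then safe for $\bar c>0$ and ruinous for $\bar c<0$.

\emph{Step 3: drift against variance.}
It remains to treat $\bar c=0$, in which case $E_s[\theta]=O(z^{-\gamma-\delta})$ for all $s$. Call a state \emph{noisy} if $E_s[c^2]>0$ and \emph{calm} otherwise, and fix a noisy state $s_0$. Let
\[
L=\lim_{z\to\infty}z^{2\gamma}\,\bar\theta(z)\in[-\infty,\infty].
\]
We choose Puiseux series $m_s$ with $\sum_s\pi_sm_s=\bar\theta$. If $L>0$, put $m_s=\bar\theta$ for all $s$. If $L\le0$, put $m_s=-z^{-2\gamma-\delta}$ for $s\ne s_0$, and let $m_{s_0}$ be determined by the sum. In the second case, $\lim z^{2\gamma}m_s\le0$ for every $s$.

In both cases $m_s=O(z^{-\gamma-\delta})$. So $(*)$ gives convergent Puiseux series $g_s=O(z^{-\gamma-\delta})$ with $E_s[\theta+\partial g]=m_s$. Let $U_s\in\G$ be a finite truncation of the series $z\exp(g_s(z))$, long enough that $\log(U_s/z)=g_s+O(z^{-2\gamma-2\delta})$. The derivative of $g_t$ with respect to $\log z$ is $O(z^{-\gamma-\delta})$. Hence, by the mean value theorem, every $e:s\to t$ satisfies
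\[
\log\frac{U_t\circ f_e}{U_s}=\theta_e+(\partial g)_e+O\big(|\theta_e|\,z^{-\gamma-\delta}\big)+O(z^{-2\gamma-2\delta}).
\]
At calm states, $\theta_e=O(z^{-\gamma-\delta})$. So the quantities of Lemma~\ref{lem:fav}(3) at the state $s$ are
\[
q=\big(E_s[c^2]+o(1)\big)z^{-2\gamma},\qquad
d=m_s+\begin{cases}O(z^{-2\gamma-\delta})&\text{if $s$ is noisy,}\\ O(z^{-2\gamma-2\delta})&\text{if $s$ is calm.}\end{cases}
\]
If $L>0$, then at every state $d$ is at least a positive multiple of $z^{-2\gamma}$, so the gauge is safe. If $L\le0$, then $d<0$ at calm states and $\limsup d/q\le0$ at noisy states, so the gauge is ruinous.

\emph{Step 4: reducible chains.}
Apply Steps 1--3 to every bottom strongly connected component. A safe gauge on one of them is a safe gauge of the whole game. Otherwise all of them carry ruinous gauges. For the transient states take $U_s=z^{b_s}$, where the $b_s$ solve
\[
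\sum_ep_e\log(\deg U_{t_e}\cdot\deg f_e)=\log b_s-\log2\qquad\text{for every transient }s,
\]
the sum being over the outcomes at $s$. This is a linear system in the numbers $\log b_s$. Its matrix is rational and invertible, by transience, and its constant terms lie in $\log\Gamma$. So $b_s\in\Gamma$. By Lemma~\ref{lem:fav}(2) the actions of the transient states are adverse, and the combined gauge is ruinous.\qed

\section{Proofs for Section~\ref{sec:quant}}

\subsection{Proof of Lemma~\ref{lem:pot}}\label{app:pot}

Under (R1) we have $\Phi(t_e,h_e(z))\le(r_e\beta_e)^{-\kappa}\Phi(s,z)$, and we take the average.

Under (R2), write $\Phi(s,z)=(\kappa/b_s)^\kappa g(z^{-\kappa})$ with $g(y)=(\log(1/y))^{-\kappa}$. The function $g$ is increasing, and it is concave where $\log(1/y)\ge1+\kappa$. This range contains $(0,R^{-\kappa}]$, because $R^\kappa\ge16$. Jensen's inequality gives the claim.

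Under (F1), put $L=\log(b_s\log z)$ and $\alpha_e=\log(r_e\beta_e)$. Then $\sum_ep_e\alpha_e\le0$ and $\sum_ep_e\alpha_e^2>0$. Moreover,
\[
\log\big(b_{t_e}\log h_e(z)\big)\le L+\alpha_e+\frac{\log M}{\beta_e\log z}=L+\alpha_e+O(\exp(-L)).
\]
Taking logarithms once more and expanding to second order,
\[
\sum_ep_e\Psi(t_e,h_e(z))-\Psi(s,z)\le\frac{\sum_ep_e\alpha_e}{L}-\frac{\sum_ep_e\alpha_e^2}{2L^2}+O(L^{-3}).
\]
The implied constant, the range of $L$ in which it is valid, and a positive lower bound on $\sum_ep_e\alpha_e^2$ are computable from the data. So we can compute $N_0$ beyond which the right-hand side is negative.

Under (F2), put $\theta_e=\log y_e$, $d=\sum_ep_e\theta_e$ and $q=\sum_ep_e\theta_e^2$. Since $|\theta_e|\le\log M$, we have $|y_e-1|\le M|\theta_e|$. Thus (F2) gives
\[
d\le\exp(d)-1<M^2z^{-\kappa}q.
\]
The function $\ell(u)=\log\log(b_su)$ satisfies $\ell'(u)=1/(u\log(b_su))$ and $\ell''(u)\le-\ell'(u)/u$. So for $u$ beyond a computable bound, $\ell''\le-\ell'(u)/(2u)$ on $[u-\log M,u+\log M]$. Taylor's theorem at $u=\log z$ yields
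\[
\sum_ep_e\Psi(t_e,h_e(z))-\Psi(s,z)\le\ell'(\log z)\Big(d-\frac{q}{4\log z}\Big).
\]
This is negative as soon as $4M^2\log z\le z^\kappa$, which also holds beyond a computable bound.\qed

\subsection{Proof of Lemma~\ref{lem:zone}}\label{app:zone}

Write $U_s=u_s^{b_s}$ with $u_s\in\G$. A rational factor of $b_s$ can be moved into $u_s$. So we may assume that $b_s\ge1$, and that $b_s=b_t$ whenever $b_t/b_s$ is rational. For $s,t\in C$ and an outcome $e:s\to t$ of a selected action put
\[
\zeta_s=\chi_s\circ u_s^{-1},\qquad h_e=u_t\circ\chi_t^{-1}\circ f_e\circ\chi_s\circ u_s^{-1}\in\G.
\]
Then $\zeta_s\to\omega_s$, and $f_e\circ\zeta_s=\zeta_t\circ h_e$ for large $z$. The status of an action is that of the family $(h_e^{b_{t_e}})$ relative to $z^{b_s}$. We claim that for all sufficiently small rational $\kappa$, a favourable action satisfies (R1) or (R2) for large $z$, and an adverse action satisfies (F1) or (F2) for large $z$.

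Suppose first that $r_e\deg h_e\ne1$ for some $e$. By Lemma~\ref{lem:fav}(2), the action is favourable iff $\sum_ep_e\log(r_e\deg h_e)>0$. If so, choose positive rationals $\beta_e<\deg h_e$ with $\sum_ep_e\log(r_e\beta_e)>0$. Then $\sum_ep_e(r_e\beta_e)^{-\kappa}\le1$ for small $\kappa$, and (R1) holds. If not, (F1) holds with $\beta_e=\deg h_e$ and a large $M$.

Suppose now that $r_e\deg h_e=1$ for all $e$. Then $r_e$ is rational, so $r_e=1$ and $\deg h_e=1$. If the action is favourable, \eqref{eq:pow} gives (R2) for all small $\kappa$. Let it be adverse. The ratios $y_e=h_e(z)/z$ eventually lie in $[1/M,M]$ for some $M$. Put $d=\sum_ep_e\log y_e$ and $q=\sum_ep_e(\log y_e)^2$. By Lemma~\ref{lem:fav}(3), there is no $c>0$ such that $d\ge cq$ for all large $z$. The functions
\[
P=\prod_ey_e^{p_e}-1,\qquad Q=\sum_ep_e(y_e-1)^2
\]
are semi-algebraic. They equal $d$ and $q$, respectively, up to factors bounded between positive constants. The germ $Q$ is not zero, since otherwise $d=q=0$. Hence $P/Q$ has a limit in $[-\infty,\infty]$, and this limit is not positive. By the Puiseux expansion of $P/Q$, for all small $\kappa$ we have $P/Q<z^{-\kappa}$ for large $z$. This is (F2), and the claim is proved.

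Fix one $\kappa\le1$ that works for all actions. Choose $R$ such that $R^\kappa\ge16$ and all $\zeta_s$ are non-negative, continuous and strictly increasing on $[R,\infty)$. For every sufficiently large $N$, the functions $h_e$ are continuous on $[N,\infty)$ with values in $[R,\infty)$, the identities and inequalities above hold on $[N,\infty)$, and $N$ exceeds the finitely many bounds $N_0$. So favourable actions are rising and adverse actions are falling.\qed

\end{document}
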